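# The Price of Nonnegative Probabilities in U-Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A U-calibrated forecaster serves agents it does not know. Each agent best responds to the forecasts and should have low expected regret. With $K$ outcomes and $T\ge K$ rounds, the Bayesian bootstrap guarantees $O(\sqrt{KT})$ to every agent with bounded losses. The known matching lower bound needs exponentially many actions. We determine how far the guarantee can be improved for agents with at most $n$ actions, for every $n\ge K$. The answer depends on whether forecasts may contain negative probabilities. If forecasts sum to one and have negative mass at most $\nu$, the minimax regret is

$$\Theta\left(\big(K\min\{\log n,K\}\big)^{1/4}\sqrt T+\frac{\log(2+z)}{1+z}\sqrt{KT}\right),\qquad z=\nu\sqrt{T/K}.$$

Thus no probability forecaster beats the bootstrap rate, even for agents with $K$ actions. Signed forecasts give those agents regret $\Theta((K\log K)^{1/4}\sqrt T)$. We also find the cost of an improvement. For $T\ge K^{3/2}$, gaining a large factor $s$ on $K$-action agents forces regret $\Omega(s\sqrt{KT})$ on some bounded loss, regret $\Omega(s^2)$ on some quadratic loss, and negative mass $\Omega(s\log s\,\sqrt{K/T})$. One forecaster matches all three costs, up to an additive $\log T$ in the quadratic bound.

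## 1 Introduction

An agent who trusts a forecast chooses the action of smallest forecasted loss. U-calibration seeks forecasts under which this rule has low regret for every agent (Kleinberg et al., 2023). Dewasurendra (2026) showed that a Dirichlet draw from the past outcome counts gives regret $O(\sqrt{KT})$ for all bounded proper losses and $O(\log T)$ for smooth ones. That paper stresses that its forecasts lie in the simplex, whereas an earlier Gaussian construction can leave it.

The rate $\sqrt{KT}$ is optimal for the hardest agent (Luo et al., 2024). However, an agent with $n$ actions can obtain $O(\sqrt{T\log n})$ on its own. A lower bound that holds for a known agent therefore reaches $\sqrt{KT}$ only when $n$ is exponential in $K$. For agents with polynomially many actions, the known upper and lower bounds are nearly a factor $\sqrt K$ apart.

We close this gap for $n\ge K$. Inside the simplex, the bootstrap cannot be improved by more than a constant. Outside the simplex, it can be improved by a polynomial in $K$. The agent behaves in the same way in both cases. It weights its losses by the forecast and picks the smallest total.

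The reason concerns outcomes that never occur. We construct an agent with a chain of actions, each distinguished from its successor mainly by two outcomes. To keep this agent's regret small, the forecaster must put weight on those outcomes before they appear. It cannot tell them from outcomes that will never appear, so it must weight those too. A second agent is harmed by this stray weight. Nonnegative weights accumulate at scale $K$, while signed weights can cancel to scale $\sqrt K$.

**Contributions.** Theorem 1 gives the minimax regret up to universal constants for all $n,T\ge K$ and every budget of negative mass. Theorem 2 shows what an improvement costs in each of the bootstrap's three guarantees: nonnegativity, worst-loss regret, and smooth-loss regret.

Frongillo et al. (2026a) asked whether one projection onto the simplex could serve all proper losses. When losses are extended by best response, our results give a quantitative negative answer. For $T\ge K$, every loss-agnostic conversion of our optimal signed forecasts into probabilities increases the worst $K$-action regret by a factor $\Omega((K/\log K)^{1/4})$. This includes randomized and history-dependent conversions.

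**Scope.** We bound each agent's expected regret on oblivious outcome sequences, which is pseudo U-calibration in the terminology of Luo et al. (2024). The lower bounds apply to all randomized forecasters, including those that know $K$, $n$ and $T$. They do not depend on how agents break ties. We do not determine the minimax rate for $n<K$, and we do not optimize constants.

## 2 Setting and Prior Bounds

Fix $K\ge2$. For $\nu\in[0,\infty]$, let

$$\Delta_K^\nu=\Big\{p\in\mathbb R^K:\ \sum_i p_i=1,\ \sum_i\max\{-p_i,0\}\le\nu\Big\}.$$

Then $\Delta_K^0=\Delta_K$ is the simplex. A *signed forecaster with budget $\nu$* outputs $P_t\in\Delta_K^\nu$ and then observes $y_t\in[K]$. Put $c_t=\sum_{u\le t}e_{y_u}$. For $D\subseteq[K]$, the vector $p_D$ agrees with $p$ on $D$ and vanishes elsewhere. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

An *agent* is a nonempty compact set $X\subset[-1,1]^K$ of actions, with a measurable best response

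$$x(w)\in\arg\min_{x\in X}\langle w,x\rangle,\qquad w\in\mathbb R^K,$$

that is unchanged by positive rescaling of $w$. Its regret on a fixed sequence is

$$\mathbb E\sum_{t=1}^T\langle e_{y_t},x(P_t)\rangle-\min_{x\in X}\langle c_T,x\rangle .$$

On the simplex, $\ell(p,y)=\langle e_y,x(p)\rangle$ is a proper loss and this is its usual regret. Every proper loss in $[-1,1]$ arises this way, with $X$ the closure of $\{\ell(p,\cdot):p\in\Delta_K\}$.

For a given forecaster, let $\mathcal R_n$ be the supremum of regret over all sequences and all agents with $|X|\le n$. We allow $n=\infty$. Let $V_\nu(K,n,T)$ be the infimum of $\mathcal R_n$ over forecasters with budget $\nu$. Write

$$\lambda_n=\min\{\log n,K\},\qquad \phi(z)=\frac{\log(2+z)}{1+z},\qquad\phi(\infty)=0.$$

To test smooth adaptation we use the *partial Brier scores*

$$\ell_D(q,y)=\tfrac12\|(q-e_y)_D\|_2^2,\qquad D\subseteq[K].$$

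On the simplex they are proper, one-smooth, and bounded by one. The associated agent has actions $\ell_D(q,\cdot)$ for $q\in\Delta_K$. Up to a term free of $q$, its forecasted loss under $p$ is $\frac12\|(q-p)_D\|_2^2$. It therefore responds by projecting $p_D$ onto $\{q_D:q\in\Delta_K\}$. Let $\mathcal B\ge0$ be the supremum of regret over these agents and all sequences.

We use one prior theorem. The Bayesian bootstrap predicts any fixed $P_1\in\Delta_K$ and then draws $P_t\sim\mathrm{Dirichlet}(c_{t-1})$ on the observed face. For every horizon $T$, it satisfies

$$\mathcal R_\infty\le6\sqrt{\min\{K,T\}\,T}\tag{1}$$

(Dewasurendra, 2026, Theorem 1).

We also use Khintchine's inequality: $\mathbb E|\langle w,\xi\rangle|\ge\|w\|_2/\sqrt3$ for independent uniform signs $\xi_i$. With actions $\pm(e_1-e_2)$ and independent uniform outcomes in $\{1,2\}$, it shows that every signed forecaster has

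$$\mathcal R_2\ge\sqrt{T/3}.\tag{2}$$

Table 1: Bounds for $T\ge K^{3/2}$ and $s_0\le s\le(K/\log K)^{1/4}$, where $s_0$ is a universal constant. The last three rows are proved here.

| Forecaster | $\mathcal R_K$ | $\mathcal R_\infty$ | $\mathcal B$ | Negative mass |
|---|---|---|---|---|
| Bayesian bootstrap (Dewasurendra, 2026) | $O(\sqrt{KT})$ | $O(\sqrt{KT})$ | $O(\log T)$ | $0$ |
| Any probability forecaster | $\Omega(\sqrt{KT})$ | | | $0$ |
| Any forecaster gaining a factor $s$ | $\le\sqrt{KT}/s$ | $\Omega(s\sqrt{KT})$ | $\Omega(s^2)$ | $\Omega(s\log s\,\sqrt{K/T})$ |
| Section 3 | $O(\sqrt{KT}/s)$ | $O(s\sqrt{KT})$ | $O(s^2+\log T)$ | $s\log s\,\sqrt{K/T}$ |

**Adjacent benchmarks.** Frongillo et al. (2026b) show that a Laplace-smoothed bootstrap is within $O(K\log T)$ of each proper loss's minimax regret. They exhibit a factor-$K$ gap for that particular algorithm on an unbounded loss. Their lower bounds for arbitrary forecasters hold when the loss is known, so they do not measure the cost of an unknown agent. Roth and Shi (2024) study agents with finitely many actions under the stronger benchmark of swap regret.

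Classical coherence theorems say that, for a suitable fixed scoring rule, a forecast violating the probability axioms is dominated by one that obeys them (Predd et al., 2009). The dominating forecast may depend on the rule. Those theorems are therefore consistent with our separation.

## 3 Signed-Perturbation Forecaster

**Algorithm.** Fix scales $\sigma_t\ge0$ such that $\sigma_t/\sqrt t$ is nondecreasing. If $t=1$ or $\sigma_t\le\sqrt{t/K}$, use the Bayesian bootstrap. Otherwise draw a fresh $U_t$ uniformly from $[-1,1]^K$, set

$$q_t=\frac{c_{t-1}}{t-1},\qquad \zeta_t=\frac{\sigma_tU_t}{t-1},\qquad\bar\zeta_t=\sum_i\zeta_{t,i},$$

and predict

$$P_t=\begin{cases}(q_t+\zeta_t)/(1+\bar\zeta_t),&|\bar\zeta_t|\le1/2,\\ q_t,&\text{otherwise.}\end{cases}\tag{SP}$$

Apart from normalization, (SP) is a centered form of the cube perturbation of Kalai and Vempala (2005). A fourth root of the dimension is familiar from Euclidean analyses of that method (Hazan, 2019, Chapter 5). Our main work is to prove that no signed forecaster does better and that no probability forecaster comes close.

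**Theorem 1** (Minimax rate). *For $n\ge K\ge2$, $T\ge K$ and $\nu\in[0,\infty]$,*

$$V_\nu(K,n,T)\asymp(K\lambda_n)^{1/4}\sqrt T+\phi\big(\nu\sqrt{T/K}\big)\sqrt{KT}.$$

*The upper bound is attained without knowledge of $T$.*

For $n=K$, a budget of order $(K\log K)^{3/4}/\sqrt T$ already gives the full improvement.

**Theorem 2** (Cost of an improvement). *There is a universal $s_0\ge2$ with the following property. Let $T\ge K$ and $s\ge s_0$. If a forecaster with budget $\nu$ has $\mathcal R_K\le\sqrt{KT}/s$, then*

*(a) $\nu\gtrsim s\log s\,\sqrt{K/T}$;*

*(b) $\mathcal R_n\gtrsim\min\{s\sqrt{T\lambda_n},\,T\}$ for every $3\le n\le\infty$;*

*(c) $\mathcal B\gtrsim\min\{s^2,\,T/K\}$.*

*Conversely, for every $T\ge K$ and $s\ge2$, one forecaster, tuned to $T$ and with budget $s\log s\,\sqrt{K/T}$, satisfies*

$$\mathcal R_n\lesssim\frac{\sqrt{KT}}s+s\sqrt{T\lambda_n}\quad\text{for all }n\ge2,\qquad\mathcal B\lesssim s^2+\log T.$$

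*In particular, it has $\mathcal R_K\lesssim\sqrt{KT}/s$ when $s\le(K/\log K)^{1/4}$.*

**Corollary 3** (All horizons). *For $n\ge K\ge2$ and every $T\ge1$,*

$$V_0(K,n,T)\asymp\min\{T,\sqrt{KT}\},\qquad V_\infty(K,n,T)\asymp\min\{T,(K\lambda_n)^{1/4}\sqrt T\}.$$

Thus a small average regret $\varepsilon$ for all $K$-action agents takes $\Theta(K/\varepsilon^2)$ rounds with probabilities. With signed forecasts it takes $\Theta(\sqrt{K\log K}/\varepsilon^2)$ rounds, which can be far fewer than the number of outcomes.

**Corollary 4** (Product inequalities). *For $T\ge K^{3/2}$, every signed forecaster satisfies*

$$\mathcal R_K\,\mathcal R_\infty\gtrsim KT,\qquad\mathcal R_K^2\,(1+\mathcal B)\gtrsim KT.$$

In this regime, keeping the bootstrap's worst-loss rate permits only a constant gain on $K$-action agents. Keeping its smooth-loss rate permits a gain of at most $O(\sqrt{\log T})$.

## 4 Stability of Centered Perturbations

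**Lemma 5** (General scales). *The forecast $P_t$ of Section 3 has negative mass at most $4K\sigma_t/t$. For every $2\le n\le\infty$,*

$$\mathcal R_n\lesssim1+\sum_{t=1}^T\min\Big\{\sqrt{\frac Kt},\frac1{\sigma_t}\Big\}+\sigma_T\sqrt{K\lambda_n},\qquad
\mathcal B\lesssim\log(eT)+K\sum_{t=1}^T\frac{\sigma_t^2}{t^2}.$$

*Proof.* Every coordinate in (SP) is at least $-2\sigma_t/(t-1)\ge-4\sigma_t/t$. This proves the first claim.

Fix an agent with at most $n$ actions. Put $H(w)=\min_{x\in X}\langle w,x\rangle$ and $\|w\|_*=\max_{x\in X}|\langle w,x\rangle|$, so that $|H(w)-H(w')|\le\|w-w'\|_*$. The bootstrap rounds form an initial segment $1,\dots,t_0$. If $t_0=1$, their loss is at most $H(c_1)+2$. Otherwise $\sigma_t\le\sqrt{t/K}$ throughout the segment, and (1) bounds their expected loss by $H(c_{t_0})+6\sum_{t\le t_0}\sqrt{K/t}$.

For $t>t_0$, let

$$\delta_t=\mathbb E\|\zeta_t\|_2^2=\mathbb E\bar\zeta_t^2=\frac{K\sigma_t^2}{3(t-1)^2}.$$

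The second case of (SP) has probability at most $2\sqrt{\delta_t}\le3\sqrt K\sigma_t/t$. Since $\sigma_t\le\sigma_T\sqrt{t/T}$, these probabilities sum to at most $6\sqrt K\sigma_T$. In the first case the agent plays $x(c_{t-1}+\sigma_tU_t)$.

Let $U$ be one uniform draw from the cube. The laws of $c_{t-1}+\sigma_tU_t$ and $c_t+\sigma_tU$ are within total variation $1/(2\sigma_t)$. Replacing the former by the latter costs at most $1/\sigma_t$ in expected loss. By the definition of $H$,

$$\langle e_{y_t},x(c_t+\sigma_tU)\rangle\le H(c_t+\sigma_tU)-H(c_{t-1}+\sigma_tU).$$

Because $\sigma_t$ is nondecreasing, the right side sums over $t>t_0$ to at most $H(c_T)-H(c_{t_0})+2\sigma_T\|U\|_*$. The sub-Gaussian maximal inequality gives

$$\mathbb E\|U\|_*\le\min\{K,\sqrt{2K\log(2n)}\}\le2\sqrt{K\lambda_n}.$$

Adding the two segments proves the bound on $\mathcal R_n$.

For a partial Brier agent, projection cannot increase the distance to $(e_{y_t})_D$. Its loss is thus at most $\ell_D(P_t,y_t)$, evaluated by the defining formula. For $t\ge2$, write $q_t=c_{t-1}/(t-1)$. Expanding the square gives

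$$\mathbb E\ell_D(P_t,y_t)-\ell_D(q_t,y_t)\le\sqrt2\,\|\mathbb EP_t-q_t\|_2+\tfrac12\mathbb E\|P_t-q_t\|_2^2.\tag{3}$$

In a bootstrap round the Dirichlet mean is $q_t$ and the total variance is at most $1/t$. In any other round, put $v=\zeta_t-\bar\zeta_tq_t$ and $I=\mathbf 1\{|\bar\zeta_t|\le1/2\}$. Then $\mathbb E\|v\|_2^2\le4\delta_t$ and

$$P_t-q_t=\frac{Iv}{1+\bar\zeta_t}=Iv-\frac{Iv\,\bar\zeta_t}{1+\bar\zeta_t}.$$

Symmetry gives $\mathbb E[Iv]=0$, so Cauchy–Schwarz yields $\|\mathbb EP_t-q_t\|_2\le4\delta_t$. Also $\mathbb E\|P_t-q_t\|_2^2\le16\delta_t$. Hence (3) is at most $14\delta_t$.

Finally, $q_{t+1}$ minimizes the cumulative loss through round $t$, and $\|q_{t+1}-q_t\|_2\le\sqrt2/t$. The loss is $\sqrt2$-Lipschitz on the simplex. By be-the-leader (Cesa-Bianchi and Lugosi, 2006, Lemma 3.1), the forecasts $q_t$ have regret at most $1+\sum_{t=2}^T2/t$. Adding (3) proves the bound on $\mathcal B$. □

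## 5 Hidden Phases and Unused Outcomes

Fix any signed forecaster. We draw an outcome sequence and several agents at random, independently of its seed. Their expected regrets are then lower bounds on the corresponding suprema.

Call a pair of integers $1\le b\le h$ *admissible* if

$$h\le\min\{K/16,\ r/2\},\qquad\text{where }r=\sqrt{bT}.$$

For such a pair, set

$$m=h-b+1,\qquad\Lambda=\sum_{i=b}^h\frac1i,\qquad\theta=\frac1{64r},\qquad\eta=\frac{\theta K}{64}=\frac{K}{2^{12}r}.$$

Let $\tau_j=\lfloor r^2/(h+1-j)\rfloor$ for $0\le j\le m$, so that $\tau_m=T$. Phase $j$ consists of the rounds in $(\tau_{j-1},\tau_j]$. Writing $i=h+1-j$, its length satisfies

$$L_j\ge\frac{r^2}{i(i+1)}-1\ge\frac{r^2}{4i^2}\ge1.$$

Put $\varepsilon_j=1/(4\sqrt{L_j})$ and $S=\sum_j\sqrt{L_j}$. Since $\tau_j\le r^2/i\le2r\sqrt{L_j}$, we have

$$S\ge\frac{r\Lambda}2,\qquad\theta\sum_{j=1}^m\tau_j\le\frac S{32},\qquad\varepsilon_j\le\frac h{2r}.\tag{4}$$

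Draw distinct labels $u_1,v_1,\dots,u_m,v_m$ uniformly from $[K-1]$, and draw independent uniform signs $\omega_1,\dots,\omega_m$. The first $\tau_0$ outcomes equal $K$. In phase $j$, each outcome is independently $u_j$ with probability $(1+\omega_j\varepsilon_j)/2$, and $v_j$ otherwise.

Let $D$ be the set of labels in $[K-1]$ that were not drawn. No outcome ever lies in $D$. Define

$$E_t=\{\|(P_t)_D\|_1>\eta\},\qquad Q=\sum_{t>\tau_0}\Pr(E_t).$$

The next two lemmas show that one agent suffers when $Q$ is small and another suffers when $Q$ is large.

**Lemma 6** (Chain agent). *For every admissible pair,*

$$\mathcal R_K\ge\frac{r\Lambda}{128}-\frac{hQ}{2r}.$$

The actions below are nested like thresholds, and one more falls behind in each phase. Block constructions with temporarily good experts also appear in Hazan and Koren (2016). The additional difficulty here is that a forecast can give the agent information about later phases by weighting their labels. A small toll on later actions masks that information.

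*Proof.* Let $\chi_j=e_{u_j}-e_{v_j}$ and $B_j=[K]\setminus\{u_i,v_i:i>j\}$. The agent has the $m+1\le K$ actions

$$x_k=\frac12\Big[\sum_{i\ge k}\omega_i\chi_i+\sum_{i<k}\big(\theta\mathbf 1_{B_i}-\omega_i\chi_i\big)\Big],\qquad1\le k\le m+1.$$

They lie in $[-1,1]^K$ because $m\theta\le1$. Consecutive actions differ by

$$x_{k+1}-x_k=\tfrac\theta2\mathbf 1_{B_k}-\omega_k\chi_k.\tag{5}$$

Let $a_t$ be the index played in round $t$. We have $y_t\in B_i$ exactly when $t\le\tau_i$. In phase $j$, the variable $\omega_j\chi_j(y_t)$ has mean $\varepsilon_j$ given the labels, signs, seed and earlier outcomes. Comparing with $x_{m+1}$ through (5) gives

$$\mathcal R_K\ge\sum_{j=1}^m\ \sum_{\tau_{j-1}<t\le\tau_j}\varepsilon_j\Pr(a_t\le j)-\frac\theta2\sum_{j=1}^m\tau_j.\tag{6}$$

We claim that every round $t$ of phase $j$ satisfies

$$\Pr(a_t\le j)\ge\tfrac18-\Pr(E_t).\tag{7}$$

Since $\sum_jL_j\varepsilon_j=S/4$, combining (4), (6) and (7) gives $\mathcal R_K\ge S/32-hQ/(2r)-S/64$, which proves the lemma. It remains to prove (7).

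*The current sign is hard to guess.* Fix the labels, the seed and all other signs. The laws of $y_1,\dots,y_{t-1}$ under the two values of $\omega_j$ have relative entropy at most

$$L_j\varepsilon_j\log\frac{1+\varepsilon_j}{1-\varepsilon_j}\le\frac83L_j\varepsilon_j^2=\frac16.$$

By Pinsker's inequality their total variation is below $1/2$. Therefore the event $W=\{\omega_j\langle P_t,\chi_j\rangle\le0\}$ has probability at least $1/4$.

*Future labels look like unused labels.* Let $\mathcal G$ be generated by the seed, all signs, the labels of phases $1,\dots,j$, and the outcomes before round $t$. Let $J=[K-1]\setminus\{u_i,v_i:i\le j\}$, so that $|J|\ge K/2$. Given $\mathcal G$, the forecast $P_t$ is fixed. The later labels are a uniform sample without replacement from $J$, of size at most $K/8$.

Define the $\mathcal G$-measurable event $F=\{\|(P_t)_J\|_1>2\eta\}$. The later labels carry at most a quarter of $\|(P_t)_J\|_1$ in conditional expectation. On $F$, Markov's inequality therefore gives $\Pr(E_t\mid\mathcal G)\ge1/2$. Hence $\Pr(F)\le2\Pr(E_t)$.

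*Off $F$, the toll masks the future.* For $i>j$, let $M_i=|P_{t,u_i}|+|P_{t,v_i}|$. Given $\mathcal G$, these variables are exchangeable. Off $F$ their conditional mean is at most $8\eta/K=\theta/8$. The running averages of an exchangeable sequence form a reverse martingale. By Doob's maximal inequality, with conditional probability at least $1/2$,

$$\sum_{i=j+1}^kM_i\le\frac\theta4(k-j)\qquad\text{for all }j\le k\le m.\tag{8}$$

Suppose that $W$ and (8) both hold. Since $P_t$ sums to one, $\langle P_t,\mathbf 1_{B_i}\rangle\ge1-m\theta/4\ge1/2$ for every $i\ge j$. For each $k>j$, summing (5) now gives

$$\langle P_t,x_k-x_j\rangle\ge\frac\theta4(k-j)-\sum_{i=j+1}^{k-1}M_i\ge\frac\theta4>0.$$

So $a_t\le j$. As $W$ and $F$ are $\mathcal G$-measurable, $\Pr(a_t\le j)\ge\frac12(\Pr(W)-\Pr(F))$. This proves (7). □

**Lemma 7** (Detecting stray weight). *For every admissible pair and each choice of sign,*

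$$\sum_t\Pr\big(\pm\langle P_t,\mathbf 1_D\rangle>\eta/2\big)\le\frac{2\mathcal R_2}{\min\{1,\eta/2\}}.\tag{9}$$

*Moreover, for every $3\le n\le\infty$,*

$$\mathcal R_n\ge\frac Q{24}\min\Big\{1,\ \frac\eta7\sqrt{\frac{\lambda_n}K}\Big\}.\tag{10}$$

*Proof.* Both agents have the zero action and some risky actions $\frac12(\gamma\mathbf 1-g)$. Here $0<\gamma\le1$, and $g\in[-1,1]^K$ is supported on $D$. A risky action loses exactly $\gamma/2$ on every outcome that occurs. The agent plays one whenever an available $g$ has $\langle P_t,g\rangle>\gamma$. Taking $g=\pm\mathbf 1_D$ and $\gamma=\min\{1,\eta/2\}$ proves (9).

For (10), let $k=\min\{K,\lfloor\log_2(n-1)\rfloor\}$, so that $k\ge\lambda_n/2$. Partition $[K]$ into blocks $A_1,\dots,A_k$ of size at most $2K/k$, and draw fresh uniform signs $\xi\in\{\pm1\}^K$. Make available the $2^k\le n-1$ vectors

$$g=\sum_{l=1}^k\alpha_l\,\xi_{A_l\cap D},\qquad\alpha\in\{\pm1\}^k.$$

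Condition on $w=(P_t)_D$. Then $\max_g\langle P_t,g\rangle$ equals $Y=\sum_l|\langle w_{A_l},\xi\rangle|$. By Cauchy–Schwarz,

$$Z:=\sum_l\|w_{A_l}\|_2\ge\sqrt{\frac k{2K}}\,\|w\|_1\ge\frac12\sqrt{\frac{\lambda_n}K}\,\|w\|_1.$$

Khintchine's inequality gives $\mathbb EY\ge Z/\sqrt3$, and Minkowski's inequality gives $\mathbb EY^2\le Z^2$. By the Paley–Zygmund inequality, $Y\ge Z/(2\sqrt3)$ with probability at least $1/12$. On $E_t$ this value exceeds $\frac\eta7\sqrt{\lambda_n/K}$. Taking $\gamma$ equal to the minimum in (10) completes the proof. □

## 6 Proof of the Main Theorems

**Upper bounds.** For $\nu=z\sqrt{K/T}$ we have

$$\sum_{t=1}^T\min\Big\{\sqrt{\frac Kt},\frac{4K}{\nu t}\Big\}\lesssim\phi(z)\sqrt{KT}.\tag{11}$$

For $z\le1$, use the first entry of the minimum. For $z>1$, split the sum at $T/z^2$. The two parts are at most $2\sqrt{KT}/z$ and $4(1+2\log z)\sqrt{KT}/z$.

For Theorem 1, apply Lemma 5 with

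$$\sigma_t=\min\Big\{\frac{\nu t}{4K},\ \frac{\sqrt t}{(K\lambda_n)^{1/4}}\Big\}.$$

The budget is respected, and (11) gives the stated bound. This step does not use $T\ge K$. Together with the trivial bound $2T$, it also gives the upper bounds in Corollary 3.

For the converse in Theorem 2, take $z=s\log s$ and

$$\sigma_t=\min\Big\{\frac{\nu t}{4K},\ s\sqrt{\frac TK}\Big(\frac tT\Big)^{2/3}\Big\}.$$

Then $\phi(z)\lesssim1/s$, and the reciprocals of the second entry sum to at most $3\sqrt{KT}/s$. Also $\sigma_T\sqrt{K\lambda_n}\le s\sqrt{T\lambda_n}$ and $K\sum_t\sigma_t^2/t^2\le3s^2$. Lemma 5 gives all the claimed bounds.

**Combining the two agents.** Let $n\ge K$ and let $(b,h)$ be admissible. This forces $K\ge16$. For a forecaster with budget $\nu$, we claim that

$$\mathcal R_n\gtrsim r\Lambda\qquad\text{if }\ h\le\sqrt{K\lambda_n}\ \text{ or }\ \nu r\le2^{-14}K.\tag{12}$$

By Lemma 6, it suffices to show $hQ/r\lesssim\mathcal R_n$. In the first case, (10) gives $Q\lesssim\mathcal R_n\max\{1,r/\sqrt{K\lambda_n}\}$, and $h\le\min\{r,\sqrt{K\lambda_n}\}$.

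In the second case $\nu\le\eta/4$. On $E_t$ we then have $\langle P_t,\mathbf 1_D\rangle>\eta-2\nu\ge\eta/2$. So (9) gives $Q\lesssim\mathcal R_n\max\{1,r/K\}$, and $h\le\min\{r,K\}$. This proves (12).

**Lower bounds in Corollary 3.** Let $N=\min\{T,K\}$ when $\nu=0$, and $N=\min\{T,\sqrt{K\lambda_n}\}$ when $\nu=\infty$. We must show $\mathcal R_n\gtrsim\sqrt{NT}$. If $N<32$, this follows from (2). Otherwise take $b=\lfloor N/32\rfloor$ and $h=2b$. The pair is admissible because $N\le\min\{K,T\}$. It has $\Lambda\ge1/2$ and $r\ge\sqrt{NT}/8$, and one of the conditions in (12) holds.

**Lower bound in Theorem 1.** Since $V_\nu\ge V_\infty$ and $T\ge K\ge\sqrt{K\lambda_n}$, the preceding paragraph gives the first term. For the second, let $z=\nu\sqrt{T/K}<\infty$ and

$$b=\Big\lfloor\frac{2^{-28}K}{(1+z)^2}\Big\rfloor.$$

If $b=0$, then $1+z\gtrsim\sqrt K$. Hence $\phi(z)\lesssim(1+z)^{-1/2}\lesssim K^{-1/4}$, and the first term dominates.

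If $b\ge1$, take $h=\lfloor\sqrt{bK}/2\rfloor$. Since $\sqrt{K/b}\ge2^{14}(1+z)$ and $T\ge K$, the pair is admissible. It satisfies

$$\nu r\le2^{-14}K,\qquad r\gtrsim\frac{\sqrt{KT}}{1+z},\qquad\Lambda\ge\log\frac{h+1}b\ge\log(2+z).$$

Now (12) gives $\mathcal R_n\gtrsim\phi(z)\sqrt{KT}$.

**Lower bounds in Theorem 2.** Theorem 1 with $n=K$ gives $\phi(z)\lesssim1/s$, that is, $1+z\gtrsim s\log(2+z)$. This first implies $1+z\gtrsim s$, and then $z\gtrsim s\log s$ once $s_0$ is large. This proves (a).

Put $R=\sqrt{KT}/s$. By (2), $K/s^2\ge1/3$. Take $b=\lceil2^{18}K/s^2\rceil\le2^{19}K/s^2$ and $h=2b$. For $s_0\ge2^{12}$ the pair is admissible, and

$$2^9R\le r\le2^{10}R,\qquad\Lambda\ge\tfrac12,\qquad\eta\asymp s\sqrt{K/T}.$$

Lemma 6 gives $r/512\ge R\ge r/256-bQ/r$. Since $r^2=bT$, we obtain

$$Q\ge T/512.\tag{13}$$

Substituting into (10) proves (b).

For (c), inequality (9) bounds the expected number of rounds with $\langle P_t,\mathbf 1_D\rangle<-\eta/2$ by

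$$2R\max\{1,2/\eta\}\lesssim T/s.$$

This is at most $T/1024$ when $s_0$ is large. By (13), in expectation at least $T/1024$ rounds satisfy both $E_t$ and $\langle P_t,\mathbf 1_D\rangle\ge-\eta/2$. In each of them, the positive part of $(P_t)_D$ has mass greater than $\eta/4$.

Since $D\ne[K]$, the agent with loss $\ell_D$ projects $(P_t)_D$ onto the nonnegative vectors supported on $D$ with mass at most one. The projection either has mass one or equals the positive part of $(P_t)_D$. As $y_t\notin D$, Cauchy–Schwarz shows that the agent loses at least $\min\{1,\eta/4\}^2/(2K)$ in each such round. Its other losses are nonnegative, and the fixed report $e_K$ has zero loss. Therefore

$$\mathcal B\gtrsim\frac TK\min\Big\{1,\frac{s^2K}T\Big\},$$

which is (c).

**Corollary 4.** Let $s=\sqrt{KT}/\mathcal R_K$. If $s<s_0$, both inequalities follow from $\mathcal R_\infty\ge\mathcal R_K$ and $\mathcal B\ge0$. Otherwise Theorem 1 gives $s^2\lesssim\sqrt K\le T/K$. Theorem 2 then yields $\mathcal R_\infty\gtrsim s\sqrt{KT}$ and $\mathcal B\gtrsim s^2$, which are the two claims. □

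## 7 Discussion

The Bayesian bootstrap gives no weight to unseen outcomes. Lemma 6 shows that this choice has a cost: every forecaster confined to the observed face has $Q=0$, and so has regret $\Omega(\sqrt{KT})$ on a chain of at most $K$ actions when $T\ge K$. Lemma 7 shows that positive weight on unseen outcomes only moves the cost to another agent. Signed weight reduces it, because an agent needs many actions to detect a vector whose coordinates cancel.

For $n,T\ge K$, the unrestricted signed rate is the geometric mean of two others. One is the rate $\sqrt{KT}$ forced on probability forecasts. The other is the rate $\sqrt{T\lambda_n}$ that an agent can achieve alone.

Two limits remain. Our bounds concern each agent separately and say nothing about the expected supremum of regret beyond the lower bounds it inherits. Our smooth upper bound covers partial Brier scores only. We have not shown that the same forecaster attains $O(s^2+\log T)$ for every one-smooth proper loss extended by best response.
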